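# A ONE-IDENTITY PROOF OF THE CROSS-FITTED EXPANSION UNDER DYNAMIC NETWORK INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem for the DyNICL estimator (Anonymous, 2027, Theorem B.13) splits its error into an oracle average, a product of nuisance errors, and exposure drift. The usual route to such a theorem first identifies the causal value and then computes the bias for the identified functional. We replace both stages with one pathwise identity: the augmented score equals the counterfactual outcome, plus conditionally centered terms, plus the error product. Checking the centering requires only single-period inverse weighting. One first-moment bound then handles sampling error and exposure drift together. The proof gives the full theorem, including double robustness, in a finite-sample form. It does not use strong positivity, assignment factorization, or limiting fold proportions.

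## 1 INTRODUCTION

An augmented estimator of a longitudinal policy value adds weighted regression residuals to an initial prediction (Robins et al., 1994; Bang & Robins, 2005; Jiang & Li, 2016). Anonymous (2027), hereafter *the source*, analyzes such an estimator for independent network trajectories with a learned exposure map.

Its proof passes through the policy window repeatedly. A forward induction gives absolute continuity of the intervened history law, and a backward induction identifies the value. A change of measure and a telescoping sum then give the bias. Sampling error and exposure drift receive separate variance arguments.

Identification and the bias calculation rest on the same operation, which is reweighting one assignment. Identification applies it to a potential outcome, and the bias calculation applies it to a fitted regression. We apply it to their difference.

This paper provides:

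- A pathwise identity that yields identification, centering of the true score, the product bias, and double robustness together (Proposition A.6).
- A finite-sample inequality that implies the source's Theorem B.13 under fewer conditions (Theorem A.7).

The proofs use only conditional expectation and the Cauchy–Schwarz and Markov inequalities.

## 2 RELATED WORK

**Product bias.** The bias formula itself is known. Longitudinal remainder formulas appear in Rotnitzky et al. (2017) and Luedtke et al. (2017), and the form used here is that of Chernozhukov et al. (2026, Lemma 1). The shortest derivations we know telescope Bellman residuals under the target policy (Uehara et al., 2020; van der Laan & Kallus, 2026), a device related to the performance-difference lemma of Kakade & Langford (2002). These short derivations start from an identified functional or a Markov decision process. A counterfactual target needs an additional result, such as the g-formula (Robins, 1986) or the sequential importance-sampling formula (Namkoong et al., 2020, Lemma 1).

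**Counterfactual representations.** The closest earlier idea comes from monotone missing data. There, the augmented score is written as the full-data outcome plus a sum of one-step errors (Robins & Rotnitzky, 1992; Tsiatis, 2006, Chapter 10). Zhang et al. (2013) apply that theory to deterministic treatment regimes. Our identity is a version of this representation for stochastic regimes. It uses outcomes that follow the observed assignments and then switch to the regime, which we borrow from structural nested models (Robins, 2004).

**Cross-fitting.** Conditioning on the training folds is standard (Chernozhukov et al., 2018; Kennedy, 2022, Lemma 1), including for sequential policies (Kallus & Uehara, 2020). We use a first-moment variant, which absorbs exposure drift in the same step.

## 3 PROBLEM SETUP

### 3.1 Histories and Regime Values

We observe network trajectories $O_1,\dots,O_R$ with common law $P$, conditional on a fixed design with $N$ units. Fix a target time and a regime $g$, and renumber the policy window as $s=1,\dots,m$.

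The network-wide history before assignment $s$ is $H_s$, and $H_{m+1}$ is the record through the target outcome. For focal unit $i$, the actionable assignment $D_s$ takes values in a finite set, and $Y$ is the target outcome. We suppress $i$ and write $\operatorname{Av}=N^{-1}\sum_i$. The history $H_{s+1}$ determines $H_s$ and every unit's $D_s$. All spaces are standard Borel.

The observed assignment law is $p^0_s(d\mid h)$. The regime draws the actionable assignment from $g_s(d\mid h)$ and leaves the other assignments to their natural law. With $Y^g$ the resulting integrable outcome, the target is

$$\Psi=\mathbb E[\operatorname{Av}Y^g].$$

### 3.2 Scores and Nuisance Errors

For candidate regressions $q=(q_s)$ and assignment laws $p=(p_s)$, set

$$\overline Q_s=\sum_d g_s(d\mid H_s)\,q_s(H_s,d),\qquad \overline Q_{m+1}=Y,$$

$$\Delta_s=\overline Q_{s+1}-q_s(H_s,D_s),\qquad W_s=\prod_{u\le s}\frac{g_u(D_u\mid H_u)}{p_u(D_u\mid H_u)},\qquad W_0=1.$$

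The first line is the source's compatibility requirement. Weights are finite almost surely, and we abbreviate $q_s(H_s,D_s)$ to $q_s$. The replicate score is

$$\psi(q,p)=\operatorname{Av}\Big\{\overline Q_1+\sum_{s=1}^m W_s\Delta_s\Big\}.\tag{1}$$

A superscript $0$ marks quantities built from the true nuisances, and $\psi^0=\psi(q^0,p^0)$. The true regressions are defined by the backward recursion $q_s^0=\mathbb E[\overline Q^0_{s+1}\mid H_s,D_s]$, with versions fixed once and for all. Equivalently,

$$\mathbb E[\Delta^0_s\mid H_s,D_s]=0.\tag{2}$$

With $\|f\|_2^2=\mathbb E[\operatorname{Av}f^2]$, the source's error norms are

$$\|q-q^0\|_{\mathcal Q}^2=\sum_s\big(\|q_s-q_s^0\|_2^2+\|\overline Q_{s+1}-\overline Q^0_{s+1}\|_2^2\big),\qquad \|p-p^0\|_{\mathcal W}^2=\sum_s\|W_s-W^0_s\|_2^2.$$

Products of norms use the convention $0\cdot\infty=0$.

### 3.3 Cross-Fitting with Learned Exposure

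Split the replicates into folds $\mathcal I_1,\dots,\mathcal I_K$ of sizes $R_k$. The functions fitted outside fold $k$ receive features computed through an exposure map. Evaluated through the reference map $\phi^\star$, they give candidates $(\widehat q_k,\widehat p_k)$ and the score $\psi_k^\star=\psi(\widehat q_k,\widehat p_k)$. Evaluated through the learned map $\widehat\phi_k$, they give the score $\widehat\psi_k$. The estimator and product remainder are

$$\widehat\Psi=\frac1R\sum_k\sum_{r\in\mathcal I_k}\widehat\psi_k(O_r),\qquad \mathfrak R=\sum_k\frac{R_k}{R}\,\|\widehat q_k-q^0\|_{\mathcal Q}\,\|\widehat p_k-p^0\|_{\mathcal W}.$$

Norms and means $Pf$ integrate over a fresh trajectory with the fitted functions held fixed.

## 4 METHODOLOGY

### 4.1 Switching to the Regime

Let $U_s$ be the outcome when the observed assignments are kept before step $s$ and the regime takes over from step $s$. These outcomes connect the target to the data:

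$$U_1=Y^g,\qquad U_{m+1}=Y.$$

The outcomes $U_s$ and $U_{s+1}$ start from the same *observed* history $H_s$. Their definitions differ only in whether the regime or the observed mechanism chooses assignment $s$. Comparing them is therefore a single-period problem.

### 4.2 Decomposing the Score

For any candidates $(q,p)$, define

$$\begin{aligned}
A_s&=W^0_s(U_{s+1}-q_s)-W^0_{s-1}(U_s-\overline Q_s),\\
B_s&=(W_s-W^0_s)\,\Delta^0_s,\\
C_s&=(W_s-W^0_s)(\Delta_s-\Delta^0_s).
\end{aligned}\tag{3}$$

The proof rests on the pathwise identity

$$\boxed{\;\psi(q,p)=\operatorname{Av}\Big\{Y^g+\sum_{s=1}^m(A_s+B_s+C_s)\Big\}.\;}\tag{4}$$

The term $A_s$ is the error from reweighting one assignment, and $B_s$ is a weighted regression residual. Both have conditional mean zero given $H_s$. Only the products $C_s$ contribute bias.

### 4.3 Estimator Guarantee

Let $\varphi=\psi^0-\Psi$, and define

$$e_k=P|\widehat\psi_k-\psi_k^\star|,\qquad \delta_k=\|\psi_k^\star-\psi^0\|_{L_2(P)},\qquad e=\max_k e_k,\qquad \delta=\max_k\delta_k.$$

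Theorem A.7 gives a random variable $\zeta\ge0$ with $\mathbb E\zeta\le K$ such that, whenever $e$ and $\delta$ are finite,

$$\Big|\widehat\Psi-\Psi-\frac1R\sum_{r=1}^R\varphi(O_r)\Big|\le\sqrt2\,\mathfrak R+\zeta\Big(e+\frac{\delta}{\sqrt R}\Big).\tag{5}$$

Under the source's hypotheses, $K$ is fixed, $\delta=o_p(1)$, and $e=O_p(\epsilon_\phi)$, where $\epsilon_\phi$ is the exposure-learning rate. Its expansion follows:

$$\widehat\Psi-\Psi=\frac1R\sum_{r=1}^R\varphi(O_r)+O_p(\mathfrak R)+O_p(\epsilon_\phi)+o_p(R^{-1/2}).\tag{6}$$

Appendix A contains the assumptions and the complete proof.

## 5 COMPARATIVE EVALUATION

**Proof structure.** Table 1 compares our argument with the source's proof and with the shortest proof we can assemble from the literature in Section 2.

Table 1: Arguments needed to reach Eq. (6) from counterfactual assumptions.

| Task | Source | Assembled from earlier work | This paper |
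|---|---|---|---|
| Identify $\Psi$ | Forward and backward inductions (B.8) | Multi-period g-formula or importance-sampling formula | Not a prerequisite; follows from Eq. (4) |
| Center the true score | Proposition B.9 | Special case of the bias formula | Special case of Eq. (4) |
| Compute the bias | Change of measure and telescoping | A second pass through time, telescoping residuals | Eq. (4) and single-period weighting |
| Bound sampling error and drift | Two Chebyshev arguments (B.12, B.13) | Cross-fitting lemma and a drift bound | One first-moment bound |

The saving over the assembled proof is the separate multi-period identification theorem. We never derive the law of the intervened trajectory or show that $q^0$ has a causal interpretation. The only property of $q^0$ we use is Eq. (2).

**Hypotheses.** The proof does not use assignment factorization, strong positivity, the $2+\epsilon$ moment of the weights, or convergence of $R_k/R$. The true score needs only a first moment, and exposure stability is needed only in $L_1$. The source's exposure-sufficiency and transition conditions (B.5–B.6) serve only to set up the objects: the full-history nuisances can be expressed through $\phi^\star$, and the intervened trajectories exist.

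## 6 CONCLUSION

Comparing the score with the counterfactual outcome merges identification and bias analysis into one telescoping sum. The expansion then follows from one first-moment estimate. The bias formula and the ingredients of the identity are classical, and the contribution is the shorter complete argument. As in the source, root-$R$ normal inference also requires a square-integrable true score and both $\mathfrak R$ and $\epsilon_\phi$ of smaller order than $R^{-1/2}$.

## AI USE STATEMENT

An AI system wrote this paper. The proofs have not been formally machine-checked.

## A ESTIMATION THEORY

### A.1 Interventions and Assumptions

Imposing actionable assignments $d_{1:m}$, with all other assignments left natural, produces potential histories $H_s^{d_{1:s-1}}$ and an outcome $Y^{d_{1:m}}$. The regime draws assignment $s$ from $g_s$ at the current potential history, using a fresh random number $\xi_s$. The $\xi_s$ are independent of one another and of these potential variables and the data.

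Write $Y^{d_{1:s},g}$ for the outcome when $d_{1:s}$ is imposed and $g$ is followed afterwards. Write $H_s^g$ for the history when $g$ is followed from the start. As in the source, a statement holds *at reachable histories* if it holds outside a null set for the law of $H_s^g$.

**Assumption A.1** (Consistency)**.** For every $s$, $H_s=H_s^{D_{1:s-1}}$. Also, $Y=Y^{D_{1:m}}$.

**Assumption A.2** (Exchangeability and positivity)**.** At reachable histories $h$ with assignment prefix $d_{1:s-1}$, every $d_s$ with $g_s(d_s\mid h)>0$ satisfies

$$p_s^0(d_s\mid h)>0,\qquad Y^{d_{1:s},g}\perp\!\!\!\perp D_s\mid H_s=h.$$

**Assumption A.3** (Independent held-out replicates)**.** Let $\mathcal T_{-k}$ comprise the fold allocation, the replicates outside fold $k$, and that fold's fitting randomness. It determines $\widehat q_k$, $\widehat p_k$, and $\widehat\psi_k$. Given $\mathcal T_{-k}$, the replicates in fold $k$ are independent with law $P$.

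**Assumption A.4** (Convergence)**.** As $R\to\infty$ with $K$ fixed, $\delta=o_p(1)$ and $e=O_p(\epsilon_\phi)$.

**Relation to the source.** The hypotheses of its Theorem B.13 imply all four assumptions.

- A.1 is its Assumption B.1 for fixed assignment paths, which belong to its regime family.
- A.2 is part of its Assumption B.3, together with B.2 for the continuation "assign $d_s$, then follow $g$."
- A.3 is its Assumption B.7 with its cross-fitting protocol.
- In A.4, $\delta=o_p(1)$ is a stated hypothesis of the theorem. Its Assumption B.11 says that $\max_k d_\Phi(\widehat\phi_k,\phi^\star)=O_p(\epsilon_\phi)$ for a metric $d_\Phi$. It also gives $\|\widehat\psi_k-\psi_k^\star\|_{L_2(P)}\le L_\phi\, d_\Phi(\widehat\phi_k,\phi^\star)$ for all $k$, with probability tending to one. The $L_1$ norm is at most the $L_2$ norm, so $e=O_p(\epsilon_\phi)$.

### A.2 Reweighting One Assignment

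Set $U_s=Y^{D_{1:s-1},g}$ and $U_s(d)=Y^{(D_{1:s-1},d),g}$. Let $\widetilde D_s$ be the draw from $g_s(\cdot\mid H_s)$ made with $\xi_s$. By consistency,

$$U_{s+1}=U_s(D_s),\qquad U_s=U_s(\widetilde D_s).$$

**Lemma A.5** (Single-period weighting)**.** *Under Assumptions A.1–A.2, every measurable $f\ge0$ satisfies*

$$\mathbb E[W_s^0\,f(H_s,D_s,U_{s+1})\mid H_s]=\mathbb E[W^0_{s-1}\,f(H_s,\widetilde D_s,U_s)\mid H_s].$$

*The same holds for signed $f$ whenever the two sides are finite for $|f|$.*

*Proof.* Both sides vanish where $W^0_{s-1}=0$.

Where $W^0_{s-1}>0$, Assumption A.2 applies almost surely. Indeed, given the data, the event $\widetilde D_{1:s-1}=D_{1:s-1}$ has probability $\prod_{u<s}g_u(D_u\mid H_u)>0$, and on this event $H_s^g=H_s$. So $H_s$ almost surely avoids any given null set for the law of $H_s^g$ there.

Both sides then equal

$$W^0_{s-1}\sum_{d}g_s(d\mid H_s)\,\mathbb E[f(H_s,d,U_s(d))\mid H_s].$$

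On the left, split by the value of $D_s$, use exchangeability, and cancel $p_s^0(d\mid H_s)$. On the right, split by the value of $\widetilde D_s$ and use that $U_s(d)$ does not involve $\xi_s$. For signed $f$, take positive and negative parts. □

### A.3 Mean of the Score

**Proposition A.6** (Bias relative to the counterfactual value)**.** *Suppose Assumptions A.1–A.2 hold and $\psi=\psi(q,p)$ is integrable. Let $\Pi=\operatorname{Av}\sum_sC_s$. Then $P\psi-\Psi=P\Pi$ whenever $\Pi$ is integrable, and in all cases*

$$|P\psi-\Psi|\le\sqrt2\,\|q-q^0\|_{\mathcal Q}\,\|p-p^0\|_{\mathcal W}.\tag{7}$$

*In particular, $P\psi=\Psi$ if $q=q^0$ or $p=p^0$.*

*Proof.* Put $G_s=W^0_{s-1}(U_s-\overline Q_s)$, so that $G_1=Y^g-\overline Q_1$ and $G_{m+1}=0$. By Eq. (3),

$$A_s=W^0_s\Delta_s+G_{s+1}-G_s,\qquad B_s+C_s=(W_s-W^0_s)\Delta_s.$$

Adding these and summing over $s$ gives $\sum_sW_s\Delta_s+\overline Q_1-Y^g$. This proves Eq. (4).

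Lemma A.5 with $f(h,d,u)=u-q_s(h,d)$ gives $\mathbb E[A_s\mid H_s]=0$. Equation (2) gives $\mathbb E[B_s\mid H_s]=0$, because $W_s-W_s^0$ is a function of $(H_s,D_s)$. Taking expectations in Eq. (4), as justified below, yields $P\psi-\Psi=P\Pi$.

Cauchy–Schwarz over trajectories, units, and steps gives

$$P|\Pi|\le\|p-p^0\|_{\mathcal W}\Big(\sum_s\|\Delta_s-\Delta_s^0\|_2^2\Big)^{1/2}\le\sqrt2\,\|p-p^0\|_{\mathcal W}\,\|q-q^0\|_{\mathcal Q},$$

using $(a-b)^2\le2a^2+2b^2$. If the right side is finite, $\Pi$ is integrable and Eq. (7) follows. Otherwise Eq. (7) is trivial.

*Integrability.* Lemma A.5 with $f=|u|$ shows that $\mathbb E[W^0_{s-1}|U_s|]$ does not depend on $s$, so it equals $\mathbb E|Y^g|<\infty$. Given $H_s$, the weights and $q_s$ take finitely many values. Hence the conditional means of $A_s$ and $B_s$ exist.

With bounded weights and integrable regressions and outcome, Eq. (4) can be integrated term by term. In general, set

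$$X_s=\operatorname{Av}\Big\{Y^g+\sum_{u<s}(A_u+B_u)\Big\},\qquad V_s=\operatorname{Av}\{W^0_{s-1}U_s\}.$$

The telescoping above shows that $X_s-V_s$ is a function of $H_s$. Therefore

$$X_s=\mathbb E[X_{s+1}\mid H_s]+V_s-\mathbb E[V_s\mid H_s].$$

Since $V_s$ is integrable, $X_s$ inherits its integrability and mean from $X_{s+1}$. Starting from $X_{m+1}=\psi-\Pi$ gives $P(\psi-\Pi)=\mathbb EX_1=\Psi$. □

### A.4 Cross-Fitted Expansion

**Theorem A.7** (Finite-sample bound and orthogonal expansion)**.** *Suppose Assumptions A.1–A.3 hold and $\psi^0$ is integrable.*

1. *The true score is centered: $P\varphi=0$. In each fold with integrable score, the bias $P\psi_k^\star-\Psi$ is zero if $\widehat q_k=q^0$ or $\widehat p_k=p^0$.*
2. *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le K$ such that Eq. (5) holds almost surely on $\{e+\delta<\infty\}$.*
3. *If Assumption A.4 also holds, then so does Eq. (6).*

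*In particular, Theorem B.13 of the source holds.*

*Proof.* Part 1 is the last statement of Proposition A.6.

For part 2, put $c_k=e_k+\delta_k/\sqrt R$, which is determined by $\mathcal T_{-k}$. Where $c_k<\infty$, define $b_k=P(\psi_k^\star-\psi^0)=P\psi_k^\star-\Psi$ and

$$Z_k=\frac1R\sum_{r\in\mathcal I_k}(\widehat\psi_k-\psi_k^\star)(O_r)+\frac1R\sum_{r\in\mathcal I_k}\big\{(\psi_k^\star-\psi^0)(O_r)-b_k\big\}.$$

On $\{e+\delta<\infty\}$,

$$\widehat\Psi-\Psi-\frac1R\sum_r\varphi(O_r)=\sum_k\frac{R_k}{R}\,b_k+\sum_kZ_k.\tag{8}$$

By Eq. (7), the first sum on the right is at most $\sqrt2\,\mathfrak R$ in absolute value.

Given $\mathcal T_{-k}$, the second sum in $Z_k$ has independent centered terms of variance at most $\delta_k^2$. Hence

$$\mathbb E\big[\,|Z_k|\;\big|\;\mathcal T_{-k}\big]\le\frac{R_k}{R}\,e_k+\frac{\sqrt{R_k}}{R}\,\delta_k\le c_k.$$

In particular, $Z_k=0$ almost surely where $c_k=0$. Let $\zeta=\sum_k|Z_k|/c_k$, omitting terms with $c_k\in\{0,\infty\}$. Then $\mathbb E\zeta\le K$, and $\sum_k|Z_k|\le\zeta\,(e+\delta/\sqrt R)$ on $\{e+\delta<\infty\}$. This proves Eq. (5).

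For part 3, that event has probability tending to one. On it, $\sum_kZ_k=\theta e+\theta\delta/\sqrt R$ for some $|\theta|\le\zeta$, and $\zeta=O_p(1)$ by Markov's inequality. These two terms are $O_p(\epsilon_\phi)$ and $o_p(R^{-1/2})$, respectively. Substituting in Eq. (8) gives Eq. (6). □

**Corollary A.8** (Recursive identification)**.** *Under Assumptions A.1–A.2, if $\operatorname{Av}\overline Q_1^0$ is integrable, then $\Psi=\mathbb E[\operatorname{Av}\overline Q_1^0]$.*

*Proof.* The proof of Proposition A.6 uses only that each candidate weight $W_s$ is a finite function of $(H_s,D_s)$. Take $q=q^0$ and $W_1=\dots=W_m=0$. Then $\psi=\operatorname{Av}\overline Q_1^0$ and $\Pi=0$. □
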